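# Two-Step Monotone Line Search for Minimax Problems, With or Without Superlinear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Tits proved that a sequential quadratic programming (SQP) method for minimax problems, with a three-step monotone line search, eventually takes full, uncorrected steps. They assume linear independence, strict complementarity, second order sufficiency, and matrices accurate enough to give superlinear convergence. We reach the same conclusion with a two-step monotone search, under weaker hypotheses. Let the functions be $C^2$, let the matrices be bounded and uniformly positive definite, and let the iterates converge. Then either of two conditions suffices. The first is that constant rank and strict complementarity hold and that the reduced matrices approach, along the steps, any fixed positive definite matrix obeying the strict Armijo curvature bound of smooth optimization. Neither second order sufficiency nor superlinear convergence is then needed. The second is that second order sufficiency holds at the limiting multipliers, together with Powell's two-sided condition. Neither linear independence nor strict complementarity is then needed. Examples show that full steps need not be monotone under these conditions, and that they can violate any prescribed memory if constant rank, strict complementarity or the limit matrix is dropped from the first.

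**Key words.** Minimax problems, SQP, nonmonotone line search, Maratos effect, inexact Hessian, degeneracy.

## 1. Introduction

We study the problem

$$(P)\qquad \min_{x\in\mathbb R^n} f(x),\qquad f(x)=\max_{i=1,\dots,p}f_i(x),$$

in which each $f_i$ is smooth. SQP methods for $(P)$, such as that of Han [2], obtain a step $d_k$ from a quadratic program with a positive definite matrix $H_k$. The full step may increase $f$ arbitrarily close to a solution. This is the Maratos effect. The classical remedies are the second order correction [3,4], which costs a further evaluation of $f$, and the watchdog technique [5].

Grippo, Lampariello and Lucidi [6] introduced searches that compare a trial value with the largest of the last $M$ values of $f$. We call them *$M$-step monotone*. Panier and Tits [7] and Bonnans et al. [8] used them against the Maratos effect in constrained optimization. For $(P)$, Zhou and Tits [1, Theorem 3.8] showed that their Algorithm NLS, with $M=3$, eventually sets $x_{k+1}=x_k+d_k$ and computes no correction. They assume $C^3$ data, linear independence, strict complementarity, second order sufficiency and Powell's two-sided condition [9] on $H_k$. They describe three values as needed [1, Section 5].

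Related results have since been obtained for minimax problems [10,11,12] and for constrained problems [13,14,15]. Decrease over two steps at a regular solution also underlies the watchdog technique and its analysis for reduced Hessian methods [16]. To our knowledge, these acceptance results all concern the superlinear regime. That regime generally excludes constant matrices, Gauss–Newton type matrices and regularized Hessians. With such matrices the undamped iteration is known to converge linearly near a regular solution when the reduced matrix exceeds half the reduced Hessian of the Lagrangian [17,18]. One may ask whether a short-memory search on $f$ will let it run.

We show that two values are enough, with or without superlinear convergence. For $C^2$ data, bounded and uniformly positive definite $H_k$, and convergent iterates, Theorem 3.8 gives

$$f(x_k+d_k)\le f(x_{k-1})-\alpha\langle d_k,H_kd_k\rangle\qquad\text{for all large }k, \tag{1}$$

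where $\alpha\in(0,\frac12)$ is the line search parameter, in each of two situations.

1. Constant rank and strict complementarity hold. The reduced matrices approach, along the steps, a positive definite matrix $B$ such that $2(1-\alpha)B$ exceeds the reduced Hessian of the Lagrangian. No second order sufficiency is assumed, and convergence may be slow.
2. Second order sufficiency holds at the limiting multipliers, and Powell's condition holds. Multipliers may be nonunique and strict complementarity may fail.

Each situation includes the hypotheses of [1]. The first is the main new case. Its proof uses the fact that the linearized iteration is self-adjoint, so that $d_{k+2}$ is asymptotically a fixed multiple of $d_k$. The second order error responsible for the Maratos effect therefore repeats, scaled down, every two iterations. This case also requires a change in the algorithm, because the full correction of NLS can prevent uncorrected steps from ever being accepted.

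Section 2 states the algorithm and Section 3 analyzes it. Section 4 gives examples on the sharpness of the result. Section 5 treats other rules, including NLS itself with two values, and Section 6 concludes.

## 2. The Algorithm

For a symmetric matrix $A$ write $A[h]=\langle h,Ah\rangle$. Let $L(x,\lambda)=\sum_i\lambda_if_i(x)$; derivatives of $L$ are taken in $x$. The step $d_k$ solves

$$QP(x_k,H_k)\qquad \min_d\ \tfrac12H_k[d]+\max_i\{f_i(x_k)+\langle\nabla f_i(x_k),d\rangle\}.$$

Put

$$\ell_{k,i}=f_i(x_k)+\langle\nabla f_i(x_k),d_k\rangle,\qquad \ell_k=\max_i\ell_{k,i},\qquad \theta_k=f(x_k)-\ell_k .$$

There is a vector $\lambda_k$ in the unit simplex such that

$$H_kd_k+\nabla L(x_k,\lambda_k)=0,\qquad \lambda_{k,i}=0\ \text{ if }\ \ell_{k,i}<\ell_k. \tag{2}$$

Writing $L_k=L(x_k,\lambda_k)$, we get

$$L_k=\ell_k+H_k[d_k]\le f(x_k),\qquad \theta_k\ge H_k[d_k]. \tag{3}$$

The correction $\tilde d_k$ is any solution of the linear program

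$$\min_{\tilde d}\ \max_i\{f_i(x_k+d_k)+\langle\nabla f_i(x_k),\tilde d\rangle\}\quad\text{s.t.}\quad \|\tilde d\|_\infty\le\|d_k\|^{3/2}. \tag{4}$$

In the analysis $\tilde d_k$ is defined for every $k$, whether or not it is computed.

**Algorithm NLS2.**

*Parameters.* $\alpha\in(0,\frac12)$, $\beta\in(0,1)$.

*Data.* $x_0\in\mathbb R^n$, $H_0=H_0^T>0$.

*Step 0. Initialization.* Set $k=0$ and $x_{-1}=x_0$.

*Step 1. Computation of the next iterate.* Leave this step as soon as $x_{k+1}$ is defined.

*i.* Compute $d_k$, and stop if $d_k=0$. Set $R_k=\max\{f(x_k),f(x_{k-1})\}$ and $\delta_k=\alpha H_k[d_k]$.

*ii.* If $f(x_k+d_k)\le R_k-\delta_k$, set $x_{k+1}=x_k+d_k$.

*iii.* Compute $\tilde d_k$.

*iv.* If $f(x_k+d_k+\tilde d_k)\le R_k-\delta_k$, set $x_{k+1}=x_k+d_k+s_k\tilde d_k$, where $s_k\in(0,1]$ is chosen so that

$$R_k-\delta_k-\|d_k\|^3\le f(x_{k+1})\le R_k-\delta_k. \tag{5}$$

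*v.* Set $x_{k+1}=x_k+t_kd_k$, where $t_k$ is the largest $t\in\{\beta,\beta^2,\dots\}$ with $f(x_k+td_k)\le R_k-t\delta_k$.

*Step 2. Updates.* Choose a symmetric positive definite $H_{k+1}$, increase $k$ by 1, and return to Step 1. □

We set $t_k=1$ when Step 1 ends at *ii* or *iv*.

**Remark 2.1.** In Step 1 *iv*, the value $s=0$ violates the upper bound in (5) and $s=1$ satisfies it. By continuity, bisection finds $s_k$ in finitely many trials. The test is two-sided, like that of Goldstein [19]. It applies only as much of the correction as is needed, so that the reference value stays high enough for later full steps.

## 3. Convergence analysis

Let $I(x)=\{i:f_i(x)=f(x)\}$. A point $x$ is *stationary* if $\nabla L(x,\lambda)=0$ for some $\lambda$ in the unit simplex supported on $I(x)$. Such a $\lambda$ is a *multiplier*. As in [1], we assume the following throughout.

**A1.** Each $f_i$ is continuously differentiable.

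**A2.** The set $\Omega=\{x:f(x)\le f(x_0)\}$ is compact.

**A3.** There are $\sigma_1,\sigma_2>0$ with $\sigma_1\|h\|^2\le H_k[h]\le\sigma_2\|h\|^2$ for all $h$ and $k$.

By (2), the algorithm stops only at a stationary point. We suppose that it does not stop, so $d_k\ne0$ for all $k$.

### 3.1. Global convergence

The first result adapts the arguments of [1,6] and is proved in the Appendix.

**Theorem 3.1.** The algorithm is well defined, $\{x_k\}$ is bounded, $d_k\to0$, and every accumulation point is stationary. If some accumulation point is an isolated stationary point, the whole sequence converges to it. □

### 3.2. Acceptance of the full step

We now add two assumptions.

**A1′.** Each $f_i$ is twice continuously differentiable.

**A4.** The sequence $\{x_k\}$ converges to a point $x^*$.

Write $f^*=f(x^*)$, $I^*=I(x^*)$ and $e_k=x_k-x^*$. Let $\Lambda$ be the set of multipliers at $x^*$. Define

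$$K=\{h:\langle\nabla f_i(x^*),h\rangle\le0\ \ \forall i\in I^*\},\qquad S=\operatorname{span}K,$$

$$W_\lambda=\nabla^2L(x^*,\lambda),\qquad \omega(h)=\max_{\lambda\in\Lambda}W_\lambda[h],$$

and let $P$ be the orthogonal projector onto $S$. For large $k$, $\lambda_k$ is supported on $I^*$, and the accumulation points of $\{\lambda_k\}$ lie in $\Lambda$. Only one of the next two assumptions will be required.

**A5.** (a) The family $\{\nabla f_i(x)-\nabla f_j(x):i,j\in I^*\}$ has constant rank near $x^*$, and some $\lambda^*\in\Lambda$ has $\lambda_i^*>0$ for all $i\in I^*$.

(b) Put $W=W_{\lambda^*}$. There is a symmetric matrix $B$ such that $B$ and $2(1-\alpha)B-W$ are positive definite on $S$, and

$$P(H_k-B)Pd_k=o(\|d_k\|).$$

**A6.** (a) $W_\lambda[h]>0$ for all $h\in K\setminus\{0\}$ and all accumulation points $\lambda$ of $\{\lambda_k\}$.

(b) $P\big(H_k-\nabla^2L(x_k,\lambda_k)\big)Pd_k=o(\|d_k\|)$.

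**Remark 3.1.** The regularity assumptions of [1] make $x^*$ an isolated stationary point, so A4 holds. The projectors used in [1] converge to $P$. Hence the hypotheses of [1] imply both A5, with $B=W$, and A6. Condition A5(b) also holds for $H_k\equiv\sigma I$ with $\sigma$ large, and for any convergent sequence $\{H_k\}$ whose limit satisfies the stated inequality.

The first lemma needs neither A5 nor A6. Define

$$b_k=\ell_k+\tfrac12\omega(d_k).$$

**Lemma 3.2.**

(i) $d_k=O(\|e_k\|)$ and $\ell_k=f^*+O(\|e_k\|^2)$.

(ii) There are $w_k=O(\|d_k\|^2)$ such that $\frac12\nabla^2f_i(x^*)[d_k]+\langle\nabla f_i(x^*),w_k\rangle\le\frac12\omega(d_k)$ for all $i\in I^*$.

(iii) $f(x_k+d_k+\tilde d_k)\le b_k+o(\|d_k\|^2)$.

(iv) If $x_{k+1}=x_k+d_k+o(\|d_k\|)$, then $L_{k+1}\le b_k+o(\|d_k\|^2+\|d_{k+1}\|^2)$.

*Proof.* (i) Comparing $d_k$ with $-e_k$ in the quadratic program gives

$$\ell_k+\tfrac12H_k[d_k]\le f^*+C\|e_k\|^2 .$$

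For $\lambda\in\Lambda$,

$$\ell_k\ge L(x_k,\lambda)+\langle\nabla L(x_k,\lambda),d_k\rangle\ge f^*-C\|e_k\|^2-C\|e_k\|\|d_k\|.$$

Both claims follow from these inequalities and A3.

(ii) Let $q_i=\frac12\nabla^2f_i(x^*)[d_k]$. By linear programming duality,

$$\min_w\max_{i\in I^*}\{q_i+\langle\nabla f_i(x^*),w\rangle\}=\max_{\lambda\in\Lambda}\sum_i\lambda_iq_i=\tfrac12\omega(d_k).$$

So the inequalities in (ii) are consistent. Their coefficient matrix is fixed, and their violation at $w=0$ is $O(\|d_k\|^2)$. Hoffman's theorem [20] bounds the distance to the solution set of a consistent linear system by a multiple of the violation, with a constant that depends only on the matrix. This gives $w_k$.

(iii) For large $k$, $w_k$ is feasible in (4). For $i\in I^*$,

$$f_i(x_k+d_k)+\langle\nabla f_i(x_k),w_k\rangle=\ell_{k,i}+q_i+\langle\nabla f_i(x^*),w_k\rangle+o(\|d_k\|^2)\le b_k+o(\|d_k\|^2).$$

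For $i\notin I^*$ the left side tends to $f_i(x^*)<f^*=\lim b_k$. Thus the optimal value of (4) is at most $b_k+o(\|d_k\|^2)$. It differs from $f(x_k+d_k+\tilde d_k)$ by $O(\|d_k\|^{5/2})$.

(iv) Let $y=x_k+d_k+\tilde d_k$, so that $y-x_{k+1}=o(\|d_k\|)$. By (2),

$$f(y)\ge L(y,\lambda_{k+1})\ge L_{k+1}-C\|d_{k+1}\|\|y-x_{k+1}\|-C\|y-x_{k+1}\|^2 .$$

Now apply (iii). □

The next two lemmas describe the quadratic program under A5 and under A6. Their proofs are in the Appendix.

**Lemma 3.3.** Assume A5 and let $F=L(\cdot,\lambda^*)$. There are a $C^2$ map $c$, defined near $x^*$, and constants $\kappa,\gamma_0>0$ with the following properties. We have $c(x^*)=0$, the derivative $c'(x^*)$ is onto, and $S=\ker c'(x^*)$. Moreover, with $c_k=c(x_k)$ and for large $k$:

(i) $H_kd_k+\nabla F(x_k)=c'(x_k)^T\mu_k$, where $\mu_k\to0$.

(ii) $\theta_k\ge H_k[d_k]+\kappa\|c_k\|$.

(iii) $c_k+c'(x_k)d_k=O(\|c_k\|^2)$, and $\ell_{k,i}=\ell_k+O(\|c_k\|^2)$ for $i\in I^*$.

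(iv) $c_k=O(\|d_k\|)$ and $(I-P)d_k=O(\|c_k\|)+o(\|d_k\|)$.

(v) On any subsequence on which $c_k=o(\|d_k\|)$, eventually $b_k\le L_k-\delta_k-\gamma_0\|d_k\|^2$. □

**Lemma 3.4.** Assume A6. Then $\|e_k+d_k\|^2=o(\theta_k)$. On any subsequence on which $\theta_k=O(\|d_k\|^2)$,

$$b_k\le f(x_k)-\tfrac12H_k[d_k]+o(\|d_k\|^2).\qquad\square$$

**Proposition 3.5.** Assume A5 or A6. There is $\gamma>0$ such that, for large $k$,

$$b_k\le f(x_k)-\delta_k-\gamma\theta_k. \tag{6}$$

Consequently Step 1 *v* is reached only finitely often, and

$$x_{k+1}=x_k+d_k+o(\|d_k\|). \tag{7}$$

*Proof.* Take a subsequence along which $(f(x_k)-\delta_k-b_k)/\theta_k$ tends to its lower limit and $\theta_k/\|d_k\|^2$ has a limit in $[\sigma_1,\infty]$. If the latter limit is infinite, the former is 1, because

$$f(x_k)-\delta_k-b_k=\theta_k+O(\|d_k\|^2).$$

Suppose it is finite. Under A5, Lemma 3.3(ii) gives $c_k=O(\|d_k\|^2)$. Lemma 3.3(v) and (3) then give $f(x_k)-\delta_k-b_k\ge\gamma_0\|d_k\|^2$. Under A6, Lemma 3.4 gives

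$$f(x_k)-\delta_k-b_k\ge(\tfrac12-\alpha)H_k[d_k]+o(\|d_k\|^2).$$

In every case the lower limit is positive, which proves (6). By (6) and Lemma 3.2(iii), the test in Step 1 *iv* holds for large $k$. Since $\tilde d_k=o(\|d_k\|)$, (7) follows. □

To compare successive steps we use a result of Poincaré–Perron type (cf. [21]). A proof is included in the Appendix.

**Lemma 3.6.** Let $T$ be a self-adjoint operator on a finite-dimensional inner product space, and let nonzero vectors $z_k$ satisfy $z_{k+1}=Tz_k+o(\|z_k\|)$. Then $T$ has an eigenvalue, of modulus $\rho$ say, such that the distance from $z_k$ to $\ker(T^2-\rho^2I)$ is $o(\|z_k\|)$. □

Under A5, let $B_S$ and $W_S$ be the restrictions of $PB$ and $PW$ to $S$, and put $A=I-B_S^{-1}W_S$.

**Proposition 3.7.** Under A6,

$$\|d_{k+1}\|^2=o(\theta_k). \tag{8}$$

Under A5, $d_{k+1}=O(\|d_k\|)$ and

$$d_{k+2}=\rho^2d_k+o(\|d_k\|), \tag{9}$$

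where $\rho\in[0,1]$ is zero or the modulus of an eigenvalue of $A$. If $\rho=0$, then (8) holds. If $\rho>0$, then $c_k=o(\|d_k\|)$ and $d_k=O(\|d_{k+1}\|)$.

*Proof.* Under A6, Lemma 3.2(i) and (7) give $d_{k+1}=O(\|e_k+d_k\|)+o(\|d_k\|)$. So (8) follows from Lemma 3.4.

Assume A5 and write $\bar d_k=Pd_k$. By (7) and Lemma 3.3(iii),(iv),

$$c_{k+1}=o(\|d_k\|),\qquad d_{k+1}-\bar d_{k+1}=o(\|d_k\|+\|d_{k+1}\|). \tag{10}$$

By (7) and Lemma 3.3(i),

$$\nabla F(x_{k+1})-c'(x_{k+1})^T\mu_k=(W-H_k)d_k+o(\|d_k\|).$$

Apply the orthogonal projector $P_{k+1}$ onto $\ker c'(x_{k+1})$, and use Lemma 3.3(i) at $k+1$. This yields

$$P_{k+1}H_{k+1}d_{k+1}=P_{k+1}(H_k-W)d_k+o(\|d_k\|).$$

Since $P_{k+1}\to P$, it follows from A5(b), (10) and Lemma 3.3(iv) that

$$\bar d_{k+1}=A\bar d_k+O(\|c_k\|)+o(\|d_k\|+\|d_{k+1}\|). \tag{11}$$

Together with (10) and $c_k=O(\|d_k\|)$, this shows that $d_{k+1}=O(\|d_k\|)$.

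To absorb the term $O(\|c_k\|)$, define

$$\nu_k=(\|c_k\|\,\|d_{k-1}\|)^{1/2},\qquad z_k=(\bar d_k,\nu_k)\in S\times\mathbb R .$$

By (10), $c_k=o(\nu_k)$ and $\nu_{k+1}=o(\|d_k\|)$. By Lemma 3.3(iv), $d_k=O(\|z_k\|)$, so $z_k\ne0$. Now (11) gives

$$z_{k+1}=Tz_k+o(\|z_k\|),\qquad T=\operatorname{diag}(A,0).$$

Give $S$ the inner product defined by $B$. Then $T$ is self-adjoint, and Lemma 3.6 supplies $\rho$.

Suppose $\rho=0$. Then $z_{k+1}=o(\|z_k\|)$. By Lemma 3.3(ii),

$$\|z_k\|^2=O(\|d_k\|^2+\|c_k\|)=O(\theta_k),$$

and (8) follows. Also $z_{k+1}=O(\|d_k\|)$, so $d_{k+2}=o(\|z_{k+1}\|)=o(\|d_k\|)$, which is (9).

Suppose $\rho>0$. The component $\nu_k$ belongs to the eigenvalue 0, so $\nu_k=o(\|z_k\|)$. Hence $c_k=o(\|\bar d_k\|)$ and $d_k=\bar d_k+o(\|\bar d_k\|)$. Furthermore,

$$\|z_{k+1}\|/\|z_k\|\to\rho,\qquad z_{k+2}=\rho^2z_k+o(\|z_k\|).$$

This proves (9) and $d_k=O(\|d_{k+1}\|)$. Finally, $\rho\le1$ because $z_k\to0$. □

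We can now prove the main result.

**Theorem 3.8.** Assume A1′, A2–A4, and either A5 or A6. Then (1) holds. Thus, for large $k$, $x_{k+1}=x_k+d_k$, no correction is computed, and each iteration evaluates $f$ once.

Under A6 the convergence is two-step superlinear. Under A5, if $\rho<1$, then $\|e_{k+2}\|/\|e_k\|\to\rho^2$. Here $\rho<1$ if $W$ is positive definite on $S$, and $\rho=0$ if $B=W$.

*Proof.* Suppose first that (8) holds. Using in turn Taylor's theorem, (3), Lemma 3.2(iv) and (6), we obtain

$$
\begin{aligned}
f(x_k+d_k)+\delta_k&\le\ell_k+O(\|d_k\|^2)\le L_k+o(\theta_{k-1})\\
&\le b_{k-1}+o(\theta_{k-1})\le f(x_{k-1})-\gamma\theta_{k-1}+o(\theta_{k-1}).
\end{aligned}
$$

This proves (1).

By Proposition 3.7, it remains to treat A5 with $\rho>0$. In this case successive steps have comparable lengths and $c_k=o(\|d_k\|)$. Lemmas 3.3(v) and 3.2(iv) give, for large $k$,

$$b_k\le L_k-\delta_k-\gamma_0\|d_k\|^2,\qquad L_{k+1}\le b_k+o(\|d_k\|^2).$$

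Chaining these inequalities over two iterations gives

$$b_k\le b_{k-2}-\delta_k-\tfrac12\gamma_0\|d_k\|^2, \tag{12}$$

$$L_{k+1}<L_{k-1}-\delta_k-\|d_k\|^3. \tag{13}$$

Define

$$\chi(h)=\tfrac12\max_{i\in I^*}\nabla^2f_i(x^*)[h]-\tfrac12\omega(h).$$

This function is nonnegative, continuous and homogeneous of degree two. By Lemma 3.3(iii), $\ell_{k,i}=\ell_k+o(\|d_k\|^2)$ for all $i\in I^*$. Therefore

$$f(x_k+d_k)=b_k+\chi(d_k)+o(\|d_k\|^2).$$

By (9) and $\rho\le1$,

$$\chi(d_k)=\rho^4\chi(d_{k-2})+o(\|d_k\|^2)\le\chi(d_{k-2})+o(\|d_k\|^2).$$

Combining the last two relations with (12), we find that for large $k$

$$f(x_k+d_k)\le f(x_{k-2}+d_{k-2})-\delta_k. \tag{14}$$

If iteration $k-2$ ends at Step 1 *ii*, then (14) is the inequality in (1), and iteration $k$ ends there too. It therefore suffices to find arbitrarily late iterations of each parity that end at Step 1 *ii*.

Suppose instead that all late iterations $k$ of one parity end at Step 1 *iv*. For these $k$, the lower bound in (5) gives

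$$f(x_{k+1})\ge f(x_{k-1})-\delta_k-\|d_k\|^3 .$$

Subtracting (13), we get

$$f(x_{k+1})-L_{k+1}>f(x_{k-1})-L_{k-1}\ge0 .$$

This is impossible, since $f(x_k)-L_k\to0$. Hence (1) holds.

We turn to the rates. Under A6, Lemma 3.4 gives $\|e_{k+2}\|^2=o(\theta_{k+1})$, and Lemma 3.2(i) gives

$$\theta_{k+1}=f(x_k+d_k)-\ell_{k+1}=\ell_k-\ell_{k+1}+O(\|d_k\|^2)=O(\|e_k\|^2).$$

Under A5 with $\rho<1$, Proposition 3.7 and Lemma 3.2(i) give $\sum_{j\ge k}\|d_j\|=O(\|d_k\|)=O(\|e_k\|)$. Hence

$$e_{k+2}-\rho^2e_k=-\sum_{j\ge k}(d_{j+2}-\rho^2d_j)=o(\|e_k\|).$$

By A5(b), the eigenvalues of $A$ exceed $-1$. They are less than 1 if $W$ is positive definite on $S$, and they vanish if $B=W$. □

**Remark 3.2.** The proof also establishes (1) for any undamped sequence $x_{k+1}=x_k+d_k$ that satisfies A1′, A3, A4, and either A5 or A6. For such a sequence (7) is trivial and (14) is (1).

## 4. Examples

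The first three examples concern the undamped iteration. They show that the statement in Remark 3.2 is sharp. In each, the iterates converge, but

$$f(x_{k+1})>\max_{0\le j<M}f(x_{k-j})\qquad\text{for infinitely many }k. \tag{15}$$

No $M$-step monotone test can accept all the late steps of such a sequence. The fourth example concerns Algorithm NLS.

Let $x=(u,y)\in\mathbb R^m\times\mathbb R$, let $q$ be a quadratic form, and put $g(x)=y+q(u)$. At $x_k$, describe a step $d=(d_u,d_y)$ by the coordinates $(d_u,\zeta)$, where $\zeta=d_y+\langle\nabla q(u_k),d_u\rangle$. Then

$$g(x_k+d)=g(x_k)+\zeta+q(d_u).$$

We specify $H_k$ by $H_k[d]=G_k[(d_u,\zeta)]$. In all the examples $x^*=0$, $g(x_0)=0$, and $u_0$ is small and nonzero. We use the fact that, for vectors $a\neq0$ and $b$, some symmetric matrix of norm $\|b\|/\|a\|$ maps $a$ to $b$; a scaled reflection does so.

Examples 4.1, 4.2 and 4.4 use $f_{1,2}=\frac12\|u\|^2\pm g$ and $G_k=\operatorname{diag}(B_k,1)$. This problem satisfies all the regularity assumptions of [1], with $W=\operatorname{diag}(I,0)$. If $|g(x_k)|\le1$, the quadratic program gives $d_u=-B_k^{-1}u_k$ and $\zeta=-g(x_k)$. After a full step,

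$$f(x_{k+1})=\tfrac12\|u_{k+1}\|^2+|q(u_{k+1}-u_k)|. \tag{16}$$

**Example 4.1 (one value is not enough).** Let $m=2$, $q(u)=(u^1)^2$ and $r_k=2^{-(k+2)^2}$. Prescribe

$$u_k=(r_{k+1},r_k)\ \text{ for even }k,\qquad u_k=(r_k,r_{k+1})\ \text{ for odd }k.$$

Since $u_{k+1}=o(\|u_k\|)$, there are positive definite $B_k\to I$ with $B_k(u_k-u_{k+1})=u_k$. Thus A5 and A6 both hold. For even $k$, (16) gives

$$f(x_{k+1})=\tfrac12(r_{k+1}^2+r_{k+2}^2)<(r_{k+1}-r_{k+3})^2\le f(x_{k+2}).$$

So (15) holds with $M=1$.

**Example 4.2 (the limit matrix is needed).** Fix $M$, and let $m=1$ and $q(u)=4u^2$. Take $B_k=2$ when $M+1$ divides $k$, and $B_k=1/\varepsilon\ge2$ otherwise. Every $B_k$ satisfies $2(1-\alpha)B_k>1$. If $k$ is a positive multiple of $M+1$, then (16) gives

$$f(x_{k+1})=\tfrac98u_k^2,\qquad \max_{0\le j<M}f(x_{k-j})\le(\tfrac12+4\varepsilon^2)(1-\varepsilon)^{-2M}u_k^2 .$$

So (15) holds for small $\varepsilon$.

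**Example 4.3 (both parts of A5(a) are needed).** Fix $M$, and let $m=1$ and $q(u)=Nu^2$ with $N=16\cdot2^M$. Take

$$f_1=\tfrac12u^2+\tfrac12g^2,\qquad f_2=f_1+g.$$

The only multiplier is $(1,0)$, and $W=I$. Prescribe

$$d_u=-u_k/4,\qquad g(x_k)+\zeta=-\tau_ku_k^2,$$

where $\tau_k=0$ if $M+1$ divides $k$, and $\tau_k=2^M$ otherwise. Then $g(x_{k+1})=(2^M-\tau_k)u_k^2$, so $g(x_k)$ and $\zeta$ are $O(u_k^2)$. Hence there are symmetric matrices $G_k=4I+O(|u_k|)$ with $G_k(d_u,\zeta)=-(u_k,g(x_k))$.

The prescribed step minimizes the quadratic model of $f_1$, and the linearization of $f_2-f_1$ is nonpositive there. It therefore solves $QP(x_k,H_k)$. If $k$ is a positive multiple of $M+1$, then

$$\max_{0\le j<M}f(x_{k-j})=\tfrac12(16/9)^{M-1}u_k^2<2^Mu_k^2\le f(x_{k+1}).$$

Thus (15) holds. Of the conditions in A5, with $B=4I$, only the positivity of the multiplier fails.

Now add $f_3=f_1-g-Nu^2$. We have $f_3\le f_1$ at every iterate, and the linearization of $f_3-f_1$ at $d_k$ equals $(\tau_k-N/2)u_k^2<0$. The iterates and their values are therefore unchanged. The multipliers are now $(1-2s,s,s)$ with $0\le s\le\frac12$, and $W_\lambda\preceq I$ for all of them. This time only constant rank fails.

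**Example 4.4 (a full correction can block the full step).** Fix $M$, and let $m=1$, $q(u)=4^Mu^2$ and $B_k=2$. Then A5 holds. Run NLS with a memory of $M$ values. Its correction minimizes

$$\tfrac12H_k[d_k+\tilde d]+\max_i\{f_i(x_k+d_k)+\langle\nabla f_i(x_k),\tilde d\rangle\}.$$

Suppose that $g(x_j)=0$ and $u_j=2^{-j}u_0$ for $j\le k$. The reference value is at most $\frac12 4^{M-1}u_k^2$, while $f(x_k+d_k)\ge4^{M-1}u_k^2$. So the full step is rejected.

The correction is $(0,-4^{M-1}u_k^2)$. The corrected point has value $u_k^2/8$ and is accepted. It satisfies $g(x_{k+1})=0$ and $u_{k+1}=u_k/2$. By induction, NLS computes a correction at every iteration. By Theorem 3.8, NLS2 computes only finitely many.

## 5. Alternative line search rules

Under the hypotheses of [1], the memory can be shortened without any other change to NLS.

**Corollary 5.1.** Under the assumptions of [1, Theorem 3.8], that theorem remains true when both tests of Algorithm NLS use $\max\{f(x_k),f(x_{k-1})\}$ as reference value.

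*Proof.* The proof of Theorem 3.1 applies to the arc search of NLS, whose correction is no longer than $d_k$. So A4 and A6 hold, by Remark 3.1. Proposition 3.4(iii) and inequality (A.8) of [1] state that the correction is $O(\|d_k\|^2)$ and that the corrected point eventually has value at most $f(x_k)-\delta_k$. Their proofs do not involve the memory. Hence (7) holds. This is the only property of the update used to obtain (8) and to deduce (1) from it. □

The factor $1-\alpha$ in A5(b) is the one that the Armijo test requires in smooth optimization. It can be removed by using

$$\delta_k=\alpha\min\{1,\|d_k\|\}H_k[d_k]$$

in the algorithm and in (1). The proof of Theorem 3.1 is unaffected, since $t_k\delta_k\to0$ still implies $t_kd_k\to0$. For any fixed $\alpha'\in(0,\frac12)$, we eventually have $0\le\delta_k\le\alpha'H_k[d_k]$, and the local proofs then apply with $\alpha'$ in place of $\alpha$. It therefore suffices in A5(b) that $B$ and $2B-W$ be positive definite on $S$. This threshold is exact: for $f(x)=\frac12x^2$ and $H_k\equiv B\le\frac12$, the undamped iteration does not converge from any $x_0\neq0$.

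Examples 4.2 and 4.3 lie beyond any prescribed memory. They can be handled by accumulating the required decreases, an idea related to that of Toint [22]. Set $R_0=f(x_0)$, let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $f(x_k+td_k)\le R_k-t\delta_k$, and put

$$x_{k+1}=x_k+t_kd_k,\qquad R_{k+1}=R_k-t_k\delta_k,\qquad\text{where }\delta_k=\alpha H_k[d_k]. \tag{17}$$

No correction is used. Since $f(x_k)\le R_k$, the series $\sum t_k\delta_k$ converges, and the conclusions of Theorem 3.1 follow as in the Appendix. The next result uses neither A5 nor A6.

**Theorem 5.2.** Assume A1′ and A2–A4 for the rule (17). Suppose that, for some $\gamma>0$ and all large $k$,

$$(1-\alpha)H_k[d_k]-\tfrac12\omega(d_k)\ge\gamma\|d_k\|^2. \tag{18}$$

Then $t_k=1$ for all large $k$.

*Proof.* Since $f(x_k+d_k)+\delta_k\to f^*$, it suffices to prove that $R_\infty=\lim R_k$ exceeds $f^*$. We may assume $\gamma\le(1-\alpha)\sigma_1$. Fix a large $j$ and take $w_k$ from Lemma 3.2(ii). For $k\ge j$, define

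$$r_j=0,\qquad r_{k+1}=(1-t_k)r_k+t_k^2w_k,\qquad \varphi_k=\max_{i\in I^*}\{f_i(x_k)+\langle\nabla f_i(x_k),r_k\rangle\}.$$

Then $\|r_{k+1}\|\le(1-t_k)\|r_k\|+Ct_k\|d_k\|^2$. So $\{r_k\}$ is bounded, and summation gives

$$\sum_{k\ge j}t_k\|r_k\|\le C\sum_{k\ge j}t_k\|d_k\|^2<\infty, \tag{19}$$

with $C$ independent of $j$. By (2) and (3),

$$\varphi_k\ge\ell_k+H_k[d_k]-\sigma_2\|d_k\|\|r_k\|. \tag{20}$$

In particular, $\liminf\varphi_k\ge f^*$. Taylor's theorem and Lemma 3.2(ii) give

$$\varphi_{k+1}\le(1-t_k)\varphi_k+t_k\ell_k+\tfrac12t_k^2\omega(d_k)+\varepsilon_kt_k(\|d_k\|^2+\|r_k\|),$$

where $\varepsilon_k\to0$ does not depend on $j$. By (18) and the bound on $\gamma$,

$$\tfrac12t_k\omega(d_k)\le(1-\alpha)H_k[d_k]-\gamma\|d_k\|^2 .$$

Using (20) and enlarging $\varepsilon_k$, we obtain

$$\varphi_{k+1}\le\varphi_k-t_k\delta_k-\gamma t_k\|d_k\|^2+\varepsilon_kt_k(\|d_k\|^2+\|r_k\|).$$

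Sum over $k\ge j$, and use (19) and $\varphi_j=f(x_j)\le R_j$. For $j$ large enough,

$$f^*\le R_j-\sum_{k\ge j}t_k\delta_k-\frac\gamma2\sum_{k\ge j}t_k\|d_k\|^2<R_\infty.\qquad\square$$

## 6. Concluding remarks

Under constant rank and strict complementarity, a two-step monotone search avoids the Maratos effect even when the limit matrix is not the Hessian of the Lagrangian, provided that it satisfies the Armijo curvature bound. Under Powell's condition and second order sufficiency at the limiting multipliers, the same search works without either regularity assumption.

The result also applies to the $\ell_1$ penalty function of a nonlinear program with a fixed penalty parameter, since this function is a finite maximum. Condition A5(a) holds for it at a Karush–Kuhn–Tucker point with linearly independent active constraint gradients and strict complementarity, when the parameter exceeds the moduli of the multipliers.

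Convergence of the iterates is an assumption unless an accumulation point is an isolated stationary point. As in [1], we do not prove that BFGS updates satisfy the conditions placed on $H_k$. We report no numerical tests.

## Appendix. Proofs of Theorem 3.1 and Lemmas 3.3, 3.4 and 3.6

*Proof of Theorem 3.1.* Every iteration satisfies

$$f(x_{k+1})\le R_k-t_k\delta_k. \tag{21}$$

So $\{R_k\}$ is nonincreasing and $x_k\in\Omega$. By (2) and A3, $\{d_k\}$ is bounded, and hence $\|x_{k+1}-x_k\|\le Ct_k\|d_k\|$. The maximum of the linearizations is convex, and the gradients are uniformly continuous on bounded sets. Therefore

$$f(x_k+td_k)\le f(x_k)-t\theta_k+o(t)\qquad\text{as }t\downarrow0,$$

uniformly in $k$. Since $\theta_k-\delta_k\ge(1-\alpha)\sigma_1\|d_k\|^2$, Step 1 *v* terminates. For the same reason, $t_k$ is bounded away from zero on any subsequence on which $\|d_k\|$ is.

Let $R_\infty=\lim R_k$. Suppose that $f(x_k)\le R_\infty-\varepsilon$ for infinitely many $k$, with $\varepsilon>0$. For these $k$ we have $f(x_{k+1})=R_{k+1}\ge R_\infty$, so (21) gives $t_k\delta_k\to0$ and $x_{k+1}-x_k\to0$. This contradicts the uniform continuity of $f$ on $\Omega$.

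Thus $f(x_k)\to R_\infty$, and (21) gives $t_k\delta_k\to0$ along the whole sequence. By the lower bound on $t_k$, it follows that $d_k\to0$. Passing to the limit in (2) shows that accumulation points are stationary. Since $x_{k+1}-x_k\to0$, the set of accumulation points is connected, which gives the last claim. □

*Proof of Lemma 3.3.* Fix $j\in I^*$. Let $c$ consist of a maximal set of differences $f_i-f_j$, $i\in I^*$, whose gradients at $x^*$ are linearly independent. This set may be empty. By the constant rank theorem, every such difference is a $C^2$ function of $c$ near $x^*$. Hence, for $i\in I^*$,

$$f_i=F+\psi_i\circ c,\qquad \psi_i\in C^2,\qquad\psi_i(0)=0 .$$

Put $a_i=\nabla\psi_i(0)$. Since $\nabla F(x^*)=0$, we have $\nabla f_i(x^*)=c'(x^*)^Ta_i$. Thus $\sum_i\lambda_ia_i=0$ for every $\lambda\in\Lambda$. The $a_i$ span the target space of $c$, and the weights $\lambda_i^*$ are positive. So, for some $\kappa>0$,

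$$\max_{i\in I^*}\langle a_i,\xi\rangle\ge2\kappa\|\xi\|\qquad\text{for all }\xi. \tag{22}$$

It follows that $K=S=\ker c'(x^*)$. The chain rule and $\sum_i\lambda_ia_i=0$ also give $W_\lambda[h]=W[h]$ for $h\in S$ and $\lambda\in\Lambda$.

(i) By (2), the identity holds with $\mu_k=-\sum_i\lambda_{k,i}\nabla\psi_i(c_k)$. Its left side tends to zero, so $\mu_k\to0$.

(ii) By (i), $\sum_i\lambda_{k,i}a_i\to0$. By (3) and (22),

$$\theta_k-H_k[d_k]=\max_{i\in I^*}\psi_i(c_k)-\sum_i\lambda_{k,i}\psi_i(c_k)\ge2\kappa\|c_k\|-o(\|c_k\|).$$

(iii) For $i\in I^*$ and any $d$,

$$f_i(x_k)+\langle\nabla f_i(x_k),d\rangle=F(x_k)+\langle\nabla F(x_k),d\rangle+\langle\nabla\psi_i(c_k),c_k+c'(x_k)d\rangle+O(\|c_k\|^2), \tag{23}$$

with a remainder independent of $d$. Let $\xi_k=c_k+c'(x_k)d_k$ and $d_k'=d_k-c'(x_k)^+\xi_k$, where $+$ denotes the pseudoinverse. Then $c_k+c'(x_k)d_k'=0$. Both $d_k$ and $d_k'$ tend to zero, so only indices in $I^*$ matter at these points.

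By (22), (23) and $\nabla F(x_k)\to0$, the objective of $QP(x_k,H_k)$ at $d_k$ exceeds its value at $d_k'$ by at least

$$2\kappa\|\xi_k\|-o(\|\xi_k\|)-O(\|c_k\|^2).$$

Since $d_k$ is optimal, $\xi_k=O(\|c_k\|^2)$. The second claim now follows from (23).

(iv) By (iii), $c_k=O(\|d_k\|)$ and $c'(x^*)d_k=O(\|c_k\|)+o(\|d_k\|)$. The map $c'(x^*)$ is injective on $S^\perp$, which gives the claim.

(v) On such a subsequence, $d_k=Pd_k+o(\|d_k\|)$. By (3) and A5(b),

$$L_k-\delta_k-b_k=(1-\alpha)H_k[d_k]-\tfrac12\omega(d_k)=\big((1-\alpha)B-\tfrac12W\big)[Pd_k]+o(\|d_k\|^2).$$

The last quadratic form is positive definite on $S$. □

*Proof of Lemma 3.4.* By Lemma 3.2(i), $e_k\ne0$ and $d_k/\|e_k\|$ is bounded. Every subsequence therefore has a further subsequence on which

$$e_k/\|e_k\|\to u,\qquad d_k/\|e_k\|\to h,\qquad H_k\to H,\qquad\lambda_k\to\lambda,$$

and on which the support $J\subset I^*$ of $\lambda_k$ is constant. Put $v=u+h$. For $i\in I^*$,

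$$f^*+\langle\nabla f_i(x^*),e_k+d_k\rangle+O(\|e_k\|^2)=\ell_{k,i}\le\ell_k=f^*+O(\|e_k\|^2),$$

with equality for $i\in J$. Hence $v\in K$, and $\langle\nabla f_i(x^*),v\rangle=0$ for $i\in J$. Thus $\langle\nabla L(x^*,\lambda_k),v\rangle=0$. Take the inner product of (2) with $v$, expand $\nabla L(\cdot,\lambda_k)$ about $x^*$, and divide by $\|e_k\|$. In the limit,

$$\langle Hh+W_\lambda u,v\rangle=0. \tag{24}$$

If $h=0$, then $u=v$ is a unit vector in $K$ with $W_\lambda[u]=0$, contrary to A6(a). It follows that $e_k=O(\|d_k\|)$.

Now consider a subsequence on which $\theta_k=O(\|d_k\|^2)$. On it, $f(x_k)=f^*+O(\|e_k\|^2)$. Every limit as above therefore has $u\in K$, and so $h=v-u\in S$. By A6(b), $P(H-W_\lambda)h=0$. Then (24) becomes $W_\lambda[v]=0$, which forces $v=0$. Consequently, on the subsequence,

$$e_k+d_k=o(\|d_k\|),\qquad \nabla^2L(x_k,\lambda_k)[d_k]=H_k[d_k]+o(\|d_k\|^2). \tag{25}$$

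On a subsequence with $\theta_k/\|d_k\|^2\to\infty$, we have instead $\|e_k+d_k\|^2=O(\|d_k\|^2)=o(\theta_k)$. These two cases together prove that $\|e_k+d_k\|^2=o(\theta_k)$.

Finally, return to a subsequence on which $\theta_k=O(\|d_k\|^2)$. By (2), (3) and (25),

$$
\begin{aligned}
f^*=L(x^*,\lambda_k)&=L_k+\langle H_kd_k,e_k\rangle+\tfrac12\nabla^2L(x_k,\lambda_k)[e_k]+o(\|d_k\|^2)\\
&=\ell_k+\tfrac12H_k[d_k]+o(\|d_k\|^2).
\end{aligned}
$$

Also,

$$f(x_k)\ge\max_{\lambda\in\Lambda}L(x_k,\lambda)=f^*+\tfrac12\omega(d_k)+o(\|d_k\|^2).$$

These two relations give the bound on $b_k$. □

*Proof of Lemma 3.6.* Let $\rho_1>\dots>\rho_N\ge0$ be the distinct moduli of the eigenvalues of $T$. Take the least $j$ such that the component of $z_k$ belonging to the moduli $\rho_1,\dots,\rho_j$ is not $o(\|z_k\|)$. Let $u_k$ be the norm of this component and $v_k$ the norm of the complementary one. It suffices to show that $v_k=o(u_k)$, which is trivial if $j=N$.

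For $j<N$ there are $\varepsilon_k\to0$ with

$$u_{k+1}\ge\rho_ju_k-\varepsilon_k(u_k+v_k),\qquad v_{k+1}\le\rho_{j+1}v_k+\varepsilon_k(u_k+v_k).$$

By the choice of $j$, there is $C>0$ such that $v_k\le Cu_k$ for infinitely many $k$. Fix $\tau\in(\rho_{j+1}/\rho_j,1)$. There are $\varepsilon_k'\to0$ such that, whenever $k$ is large and $v_k\le Cu_k$,

$$v_{k+1}/u_{k+1}\le\tau\,v_k/u_k+\varepsilon_k'\le C .$$

By induction this recursion holds for all large $k$. Hence $v_k/u_k\to0$. □
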